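\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.6cm]{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lema}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{exe}{Example}[section]
\newtheorem{df}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\im}{\mathrm{Im}\,}

\title{\bf Generalized Ornstein-Uhlenbeck Processes with a Hill Memory Kernel: Lower Bounds, Examples and Efficient Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
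\noindent Stein, Lopes and Medino estimate the frequency of the \emph{Cosine process}, a generalized Ornstein-Uhlenbeck (GOU) type process whose memory kernel solves $\rho''+a\rho=0$. Under Brownian noise, the optimal rate for a record of length $T$ is $T$. We find how far this rate improves when the kernel solves Hill's equation $\rho''+(a+\mu)\rho=0$, with a known, even, periodic potential $\mu$. We assume Brownian noise, a zero initial condition and a spectral regularity condition on $a$, which holds for all small perturbations of a non-resonant Cosine process. For every non-constant potential we prove local asymptotic normality, give a minimax lower bound with its exact constant, and attain it from a continuous record. The optimal rate is strictly faster than $T$ and at most $T^{3/2}$, with equality precisely when $\mu$ has an atom. Every exponent between $1$ and $3/2$ occurs, and Mathieu's equation gives $T\sqrt{\log T/\log\log T}$. For discrete Mathieu data, the local minimax rate depends on the arithmetic of the step: it is $T$ at step $\pi$, while at step $1$ it equals the continuous rate for almost every regular parameter.
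\end{abstract}

\section{Introduction}

In this paper, we ask how accurately one can estimate the frequency of a GOU type process. These processes were defined by Stein, Lopes and Medino \cite{SLM}, following earlier work on the generalized Langevin equation \cite{Medino,Stein}. They replace the exponential kernel of the Ornstein-Uhlenbeck process by a solution of $\rho'(t)=-\int_0^t\rho(s)\,d\mu_t(s)$, for a family of signed measures $\mu_t$. Our subject is the subclass in which $\mu_t$ is one fixed periodic measure.

\begin{df}\label{def1} \emph{Hill Process}

A \emph{potential} is a locally finite signed measure $\mu$ on $\R$ that is even and $\pi$-periodic, with $\mu(\{0\})=0$. It is \emph{constant} if it is a multiple of the Lebesgue measure. For $a\in\R$, let $\rho_a$ be the continuous solution on $\R$, in the sense of distributions, of
\begin{equation}\label{hill}
\rho''+a\rho+\rho\,\mu=0,\qquad \rho(0)=1,\quad \rho'(0)=0.
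\end{equation}
Given a standard Brownian motion $B$, the \emph{Hill process} is
\begin{equation}\label{V}
V(t)=\int_0^t\rho_a(t-s)\,dB(s),\qquad t\ge0.
\end{equation}
The potential is known, and $a$ is the parameter to be estimated.
\end{df}

\begin{exe} \emph{Cosine Process}

For $\mu=0$ and $a>0$ we get $\rho_a(t)=\cos(\sqrt a\,t)$. The estimation procedures of \cite{SLM} concern this kernel, and are assessed there by simulation. The frequency, called $a$ in \cite{SLM}, is our $\sqrt a$.
\end{exe}

\begin{exe} \emph{Mathieu Process}

For $\mu(dt)=q\cos(2t)\,dt$ with $q\ne0$, equation \eqref{hill} is Mathieu's equation. Hill and Mathieu kernels are proposed in Example 1.2 of \cite{SLM}, whose authors report knowing no study of the resulting processes.
\end{exe}

We shall need the following condition on the parameter.

\begin{df}\label{def2} \emph{Stable and Regular Points}

Put $\kappa(a)=\rho_a(\pi)$. The point $a$ is \emph{stable} if $|\kappa(a)|<1$. It is \emph{regular} if, in addition, all zeros of the entire function
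\[
S_a(w)=\int_0^\pi\rho_a(t)\sin(w(\pi-t))\,dt
\]
are real and simple.
\end{df}

Proposition \ref{regular} shows that every $a>0$ with $\sqrt a\notin\Z$ is regular when $\mu$ is small enough, and it also gives an explicit criterion. At a stable point, write $\kappa(a)=\cos(\pi\nu)$ with $\nu=\nu(a)\in(0,1)$. The kernel then has a Floquet expansion
\begin{equation}\label{floquet}
\rho_a(t)=\sum_{m\in\Z}c_m\cos(\lambda_mt),\qquad \lambda_m=\nu+2m.
\end{equation}
Our results are expressed through
\begin{equation}\label{NT}
N_T(a)=\sum_{m\in\Z}\Lambda\Big(\frac{T\lambda_mc_m}{2}\Big),\qquad \Lambda(x)=1-\frac{2(1-\cos x)}{x^2},
\end{equation}
where $\Lambda(0)=0$. This is a smoothed count of the harmonics with $|\lambda_mc_m|>1/T$.

Suppose that $\mu$ is non-constant, $a$ is regular and $V$ is observed on $[0,T]$. We prove that the model is locally asymptotically normal, with Fisher information
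\[
I_T(a)\sim2\Big(\frac{d\nu}{da}\Big)^2\,T^2N_T(a),
\]
and that the resulting minimax lower bound is attained. Moreover, $N_T(a)\to\infty$ and $N_T(a)=O(T)$. So, at regular points, the Cosine process is the only Hill process with rate $T$, and no potential gives a rate beyond $T^{3/2}$. Our examples realize every exponent in between.

The closest earlier results concern finitely many undamped frequencies. The Cosine process with Brownian noise is the velocity of a randomly forced harmonic oscillator. There the rate is $T$ and the limit law is not Gaussian (see Lin and Lototsky \cite{LL}, and Chan and Wei \cite{CW} for discrete time). For stochastic delay equations, Gushchin and K\"uchler \cite{GK} and Benke and Pap \cite{BP} treat likelihoods governed by roots on the imaginary axis. Those roots are finite in number, the rates are integer powers of $T$, and the limits are functionals of Brownian motions. Maximum likelihood for Volterra Ornstein-Uhlenbeck processes is studied in \cite{BFK} in the ergodic case, which excludes \eqref{V}. The rate $T^{3/2}$ is classical for the frequency of a \emph{deterministic} periodic signal (see \cite[Section III.5]{IH} and \cite{HK,Serra}). The Hill process has mean zero and contains no such signal.

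It is known from panel data \cite{LLC} that pooling many unit-root statistics gives a normal limit and a faster rate. Information also accumulates over Fourier modes in stochastic partial differential equations \cite{HR}. In those settings the number of components belongs to the sampling design. Here there is a single scalar path, and the effective number $N_T(a)$ is determined by the smoothness of the potential. We know of no earlier result giving these rates for a GOU type process.

The paper is organized as follows. Section 2 studies the memory kernel. In Section 3, Theorem \ref{info} computes the information, Corollary \ref{range} gives its range, and Theorem \ref{lan} proves the lower bound. Section 4 presents four examples. In Section 5, Theorem \ref{mle} constructs an efficient estimator and Theorem \ref{discrete} treats discrete observations. Section 6 concludes.

\section{The Hill Memory Kernel}

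In this section we describe the Floquet coefficients of $\rho_a$, and the poles and zeros of its Laplace transform. Throughout the paper, $A$ is a compact interval of stable points, $T\ge1$, and a dot denotes $\partial/\partial a$. Unless a point is fixed, the constants in $O(\cdot)$, $\lesssim$ and $\asymp$ are uniform in $a\in A$.

Picard iteration shows that \eqref{hill} has a unique solution, which is even in $t$ and entire in $a$. Its derivative $\rho_a'$ has locally bounded variation. The Wronskian of any two solutions of the differential equation is constant. Since $\rho_a(t+\pi)+\rho_a(t-\pi)$ is an even solution, we have
\begin{equation}\label{shift}
\rho_a(t+\pi)+\rho_a(t-\pi)=2\kappa\,\rho_a(t).
\end{equation}
The Fourier coefficients $\hat\mu_m=\pi^{-1}\int_{[0,\pi)}e^{-2imt}\mu(dt)$ are real, even and bounded. Parts (i) and (ii) below are standard Floquet theory (see \cite{MW}). We prove them because $\mu$ may be singular.

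\begin{lema}\label{lemF}
For $a\in A$, expansion \eqref{floquet} holds with real coefficients and $\sum_mc_m=1$. Moreover:

\noindent (i) $|c_m|+|\dot c_m|\lesssim(1+m^2)^{-1}$ and
\begin{equation}\label{rec}
(\lambda_m^2-a)c_m=f_m,\qquad\text{where } f_m=\sum_{l\in\Z}\hat\mu_{m-l}\,c_l.
\end{equation}

\noindent (ii) $\dot\nu\ne0$, and $p(t)=\sum_mc_me^{2imt}$ has no real zero.

\noindent (iii) If $\mu$ is non-constant, then $c_m\neq0$ for infinitely many $m$.
\end{lema}

\begin{proof}
Consider the solution
\[
\psi(t)=\rho_a(t)-i\,\frac{\rho_a(t+\pi)-\rho_a(t-\pi)}{2\sin(\pi\nu)}.
\]
By \eqref{shift}, $\psi(t+\pi)=e^{i\pi\nu}\psi(t)$. Also $\psi(-t)=\overline{\psi(t)}$ and $\psi(0)=1$. Thus $p(t)=e^{-i\nu t}\psi(t)$ is $\pi$-periodic, with real Fourier coefficients $c_m$.

(i) The differential equation says that $(\lambda_m^2-a)c_m$ is the $m$-th Fourier coefficient of the measure $p\mu$. This gives the bound on $c_m$, and then \eqref{rec}, \eqref{floquet} and $\sum_mc_m=1$. The bound holds in a complex neighbourhood of $A$, so Cauchy's estimate extends it to $\dot c_m$.

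(ii) Differentiate \eqref{rec}, multiply by $c_m$ and sum over $m$. The terms containing $\dot c$ cancel because $\hat\mu$ is even, leaving
\[
2\dot\nu\sum_m\lambda_mc_m^2=\sum_mc_m^2>0.
\]
Hence $\dot\nu\ne0$. The Wronskian $\im(\overline\psi\psi')$ equals its mean $\sum_m\lambda_mc_m^2\neq0$, so $\psi$ never vanishes.

(iii) Suppose that $(c_m)$ has finite support, with extreme indices $m_1<m_2$. In
\[
\im(\overline\psi\psi')=\sum_{m,l}\lambda_mc_mc_l\cos(2(m-l)t),
\]
the highest frequency has coefficient $2(\nu+m_1+m_2)c_{m_1}c_{m_2}$. This is non-zero since $\nu\notin\Z$, although the Wronskian is constant. So a finite support must be a single point $m$. Then $\psi(t)=e^{i\lambda_mt}$ and $\mu(dt)=(\lambda_m^2-a)\,dt$.
\end{proof}

Write $\mathcal L$ for the Laplace transform, and put
\[
H_a(w)=wS_a(w),\qquad D_a(w)=\kappa-\cos(\pi w).
\]
Transforming \eqref{shift} gives $(\cosh(\pi z)-\kappa)\,\mathcal L\rho_a(z)=\int_0^\pi\rho_a(t)\sinh(z(\pi-t))\,dt$. Equivalently,
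\begin{equation}\label{transfer}
z\,\mathcal L\rho_a(z)=\frac{H_a(w)}{D_a(w)}=\sum_m\frac{c_mw^2}{w^2-\lambda_m^2},\qquad z=iw,\quad \re z>0.
\end{equation}
Integrating by parts twice, we obtain
\begin{equation}\label{R}
H_a=D_a+R_a,\qquad R_a(w)=-\int_0^\pi\rho_a'(t)\cos(w(\pi-t))\,dt=O\Big(\frac{e^{\pi|\im w|}}{1+|w|}\Big).
\end{equation}
By Cauchy's estimate, each derivative of $R_a(w)$ in $a$ or $w$ obeys the same bound.

The zeros of $D_a$ are simple. They are the numbers $\pm\omega_j$, $j\ge0$, where $\omega_j$ is the unique $|\lambda_m|$ in $(j,j+1)$. In particular, $|\dot\omega_j|=|\dot\nu|$. Fix $\epsilon>0$ with $\nu(A)\subset[4\epsilon,1-4\epsilon]$, and let $Q_n$ be the square $|\re w|<n$, $|\im w|<n$.

\begin{lema}\label{lemZ}
There is an integer $J\geq 1$ such that, for all $a\in A$ and all integers $n\ge J$, the function $H_a$ has exactly $2n$ zeros in $Q_n$, counted with multiplicity. Its zeros outside $Q_J$ are real and simple. They can be written as $\pm\zeta_j$, $j\ge J$, where $d_j=\omega_j-\zeta_j$ satisfies $|d_j|<\epsilon$ and, for each fixed $r\geq 0$,
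\begin{equation}\label{dj}
|\partial_a^rd_j|\lesssim\frac1j,\qquad d_j=\frac{|\lambda_m|c_m}{2}\big(1+O(1/j)\big)\quad\text{when }\omega_j=|\lambda_m|.
\end{equation}
\end{lema}

\begin{proof}
Outside the discs of radius $\epsilon$ around the points $\pm\omega_j$, we have $|D_a(w)|\gtrsim e^{\pi|\im w|}$. By \eqref{R}, for $J$ large,
\begin{equation}\label{rouche}
|R_a(w)|\le\tfrac12|D_a(w)|\qquad\text{outside these discs, when }|w|\ge J.
\end{equation}
Rouch\'e's theorem gives $2n$ zeros in $Q_n$, and one zero in each disc with $j\ge J$. The latter is real by conjugation symmetry, and the count leaves no other zeros outside $Q_J$.

From $D_a(\zeta_j)=-R_a(\zeta_j)$ we get $d_j=O(1/j)$. This argument applies in a fixed complex neighbourhood of $A$, which gives the bounds on the derivatives. By the mean value theorem, $H_a(\omega_j)=d_j\,(D_a'(\omega_j)+O(1/j))$, where $|D_a'(\omega_j)|=\pi\sin(\pi\nu)$. Finally, $H_a(\omega_j)/D_a'(\omega_j)$ is the residue of $H_a/D_a$ at $\omega_j$. It equals $|\lambda_m|c_m/2$ by \eqref{transfer}.
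\end{proof}

Regularity is therefore a condition on finitely many zeros. Part (ii) of the next result uses the sign-alternation argument of Hurwitz and P\'olya \cite{Polya}.

\begin{prop}\label{regular}
The regular points form an open set. Moreover:

\noindent (i) Any given compact interval in $(0,\infty)\setminus\{1,4,9,\dots\}$ consists of regular points when $|\mu|([0,\pi])$ is small enough.

\noindent (ii) If the measure $\sigma(dt)=a\,dt+\mu(dt)$ is non-negative and $0<\sigma([0,\pi])<2/\pi$, then $a$ is regular.
\end{prop}

\begin{proof}
The function $S_a$ depends continuously, uniformly on compact sets, on $a$ and on $\mu$ (in total variation over a period). Near a stable pair $(a,\mu)$, one value of $J$ serves in Lemma \ref{lemZ}. Simple real zeros in $Q_J$ stay simple and real under small perturbations, by Rouch\'e's theorem and conjugation symmetry. So regularity is an open condition on $(a,\mu)$.

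(i) For $\mu=0$ we have $\kappa=\cos(\pi\sqrt a)$ and $S_a(w)=wD_a(w)/(w^2-a)$. Thus $a$ is regular, and the claim follows by compactness.

(ii) As long as $\rho_a$ stays positive on $[0,\pi]$, it is non-increasing and
\[
\rho_a(t)\ge1-\int_0^\pi(\pi-s)\,\sigma(ds)=1-\frac\pi2\,\sigma([0,\pi])>0,
\]
where we used the symmetry $s\mapsto\pi-s$. Hence $\rho_a$ is positive, non-increasing and non-constant on $[0,\pi]$, and $0<\kappa<1$. For integers $j\ge1$,
\[
|R_a(j)|<\int_0^\pi|\rho_a'(t)|\,dt=1-\kappa\le|D_a(j)|.
\]
So $H_a(j)$ has the sign $(-1)^{j+1}$, and $H_a$ vanishes in each interval $(j,j+1)$, $j\ge1$. These zeros, their negatives and the double zero of $H_a$ at the origin exhaust the $2n$ zeros in $Q_n$.
\end{proof}

\section{Fisher Information and the Lower Bound}

In this section we compute the information in $(V(t);\,0\le t\le T)$ and derive the lower bound. \emph{From now on, $A$ consists of regular points.} The zeros of $S_a$ in $Q_J$ are then $\zeta_0=0$ and $\pm\zeta_j$, with $0<\zeta_1<\dots<\zeta_{J-1}$. They are analytic in $a$.

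We write $(u*dB)(t)=\int_0^tu(t-s)\,dB(s)$ and
\[
\langle u,v\rangle_T=\int_0^T(T-t)\,u(t)v(t)\,dt.
\]
The associated norm $\|u\|_T$ is the Hilbert-Schmidt norm of the convolution operator $u*$ on $L^2[0,T]$. Also, $\|u\|_T^2=\E\int_0^T(u*dB)^2\,dt$.

By the stochastic Fubini theorem, $dV=dB+(\rho_a'*dB)\,dt$ under the law $\prob_a$ of \eqref{V}. The Volterra operator $\Phi_a=\Id+\rho_a'*$ has an inverse $\Id+\gamma_a*$, where $\gamma_a$ is bounded on $[0,T]$ and analytic in $a$. A Volterra transform of Brownian motion with a square integrable kernel has a law equivalent to the Wiener measure, with density given by Girsanov's formula \cite{Hitsuda}. The log-likelihood is thus
\[
\ell_T(b)=-\int_0^T(\gamma_b*dV)\,dV-\frac12\int_0^T(\gamma_b*dV)^2\,dt.
\]
It is smooth in $b$ in mean square, so by Sobolev embedding we may take a version that is smooth in $b$. Under $\prob_a$ we have $dB=dV+(\gamma_a*dV)\,dt$, and hence
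\begin{equation}\label{LR}
\ell_T(b)-\ell_T(a)=-\int_0^T(k_b*dB)\,dB-\frac12\int_0^T(k_b*dB)^2\,dt,
\end{equation}
where $K_b=k_b*$ is defined by $\Id+K_b=\Phi_b^{-1}\Phi_a$. Let $g_a$ be the kernel of the convolution operator $\Gamma_a=\dot\Phi_a\Phi_a^{-1}$. The score is $\ell_T'(a)=\int_0^T(g_a*dB)\,dB$, and the Fisher information is $I_T(a)=\|g_a\|_T^2$.

We shall use the elementary bounds $\Lambda(x)\asymp\min(1,x^2)$ and $|x\Lambda'(x)|\lesssim\Lambda(x)$. With Lemma \ref{lemF}, the first one gives
\begin{equation}\label{Nstar}
N_T(a)\asymp N_T^*(a):=\sum_m\min(1,T^2\lambda_m^2c_m^2),\qquad 1\lesssim N_T(a)\lesssim T.
\end{equation}

\begin{thm}\label{info}
Let $A$ be a compact interval of regular points. Uniformly in $a\in A$ and $T\ge1$,
\begin{equation}\label{IT}
I_T(a)=2\dot\nu(a)^2\,T^2\Big(N_T(a)+O\big(\sqrt{N_T(a)}\big)\Big).
\end{equation}
Moreover, for $r=0,1,2$,
\begin{equation}\label{bounds}
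\|\partial_a^r\Gamma_a\|_{\HS}\lesssim T^{r+1}\sqrt{N_T(a)},\qquad\text{and}\qquad\|\Gamma_a\|_{\mathrm{op}}\lesssim T.
\end{equation}
\end{thm}

\begin{proof}
We shall show that $g_a$ equals
\begin{equation}\label{series}
\tilde g_a(t)=2\sum_{j\ge0}\big(\dot\zeta_j\sin(\zeta_jt)-\dot\omega_j\sin(\omega_jt)\big).
\end{equation}

\emph{Step 1: almost orthogonality.} Put $F(\xi)=(1-\cos T\xi)/\xi^2$. Then
\[
2\langle\sin\xi t,\sin\eta t\rangle_T=F(\xi-\eta)-F(\xi+\eta),
\]
and $|F^{(r)}(\xi)|\lesssim T^r\xi^{-2}$ for $|\xi|\ge\epsilon$ and $r\le2$. For $j\ge J$, let
\[
u_j(t)=\sin(\zeta_jt)-\sin(\omega_jt),\qquad y_j=\min(1,T|d_j|).
\]
Both $\zeta_j$ and $\omega_j$ lie in $[j+3\epsilon,j+1-3\epsilon]$. The product $\langle u_j,u_l\rangle_T$ is obtained by taking one difference in $\xi$ and one in $\eta$. When $j=l$, the term $F(\xi-\eta)$ contributes exactly $F(0)-F(d_j)=\frac12T^2\Lambda(Td_j)$. In all other terms we bound each difference either trivially or by the mean value theorem. This gives
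\[
\langle u_j,u_l\rangle_T=\frac{T^2}2\Lambda(Td_j)\,\mathbf 1_{\{j=l\}}+O\Big(\frac{y_jy_l}{1+(j-l)^2}\Big).
\]
Since $y_j^2\asymp\Lambda(Td_j)$, for finitely supported real sequences $(x_j)_{j\ge J}$ we get
\begin{equation}\label{orth}
\begin{gathered}
\Big\|\sum x_ju_j\Big\|_T^2=\Big(\frac{T^2}2+O(1)\Big)\sum x_j^2\Lambda(Td_j),\\
\Big\|\sum x_j\sin(\zeta_jt)\Big\|_T^2\lesssim T^2\sum x_j^2.
\end{gathered}
\end{equation}
The second bound is the same computation without differences. Both bounds also hold for cosines, as only the sign of $F(\xi+\eta)$ changes.

By \eqref{dj} and $|x\Lambda'(x)|\lesssim\Lambda(x)$, the number $\Lambda(Td_j)$ is the corresponding term of \eqref{NT} multiplied by $1+O(1/j)$. As $\Lambda\leq 1$, the Cauchy-Schwarz inequality yields
\begin{equation}\label{count}
\sum_{j\ge J}\Lambda(Td_j)=N_T(a)+O\big(\sqrt{N_T(a)}\big).
\end{equation}

\emph{Step 2: size of the series.} For $j\ge J$, the $j$-th term of \eqref{series} is $2\dot\omega_ju_j-2\dot d_j\sin(\zeta_jt)$. By \eqref{dj} and \eqref{orth}, the second parts have a sum of norm $O(T)$. So do the terms with $j<J$. Applying \eqref{orth} and \eqref{count} to the first parts, we find that $\|\tilde g_a\|_T^2$ equals the right-hand side of \eqref{IT}.

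The $r$-th derivative in $a$ of $\dot\zeta_j\sin(\zeta_jt)$ is a combination of the functions $t^k\sin(\zeta_jt)$ and $t^k\cos(\zeta_jt)$, $k\le r$. Its coefficients are fixed polynomials in $\partial_a\zeta_j,\dots,\partial_a^{r+1}\zeta_j$. They are bounded, and by \eqref{dj} they differ by $O(1/j)$ from those for $\omega_j$. The same splitting therefore gives $\|\partial_a^r\tilde g_a\|_T\lesssim T^{r+1}\sqrt{N_T(a)}$.

These operations are justified because $\Lambda(Td_j)\lesssim T^2/j^2$. Indeed, by \eqref{orth} with $2T$ in place of $T$, all the series converge in $L^2[0,T]$, uniformly in $a$. The norms of their partial sums are bounded by a fixed polynomial in $T$.

\emph{Step 3: identification.} By \eqref{transfer}, for $z=iw$ with large real part, $\mathcal Lg_a(z)$ equals
\[
G_a(w)=\frac{\dot S_a}{S_a}-\frac{\dot D_a}{D_a}=\frac{\dot R_a}{H_a}-\frac{\dot\kappa R_a}{H_aD_a}.
\]
By \eqref{R} and \eqref{rouche}, $G_a=O(1/n)$ on the boundary of $Q_n$. The function $\dot S_a/S_a$ has residue $\mp\dot\zeta_j$ at $\pm\zeta_j$, and $\dot D_a/D_a$ has residue $\mp\dot\omega_j$ at $\pm\omega_j$. All poles are simple. Integrating $G_a(\xi)/(\xi-w)$ over the boundary of $Q_n$ and letting $n\to\infty$, we obtain
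\[
G_a(w)=\sum_{j\ge0}\Big(\frac{2\zeta_j\dot\zeta_j}{z^2+\zeta_j^2}-\frac{2\omega_j\dot\omega_j}{z^2+\omega_j^2}\Big).
\]
By Step 2, this is $\mathcal L\tilde g_a(z)$ for all $\re z>0$. Hence $g_a=\tilde g_a$.

\emph{Step 4: the operator norm.} Let $0<|\im w|\le1$. In $Q_J$ we have $|\dot S_a/S_a|\lesssim1/|\im w|$, by regularity and compactness. Outside $Q_J$ we have $|\dot H_a|\lesssim1$ and $|H_a|\gtrsim|\im w|$. The last bound follows from \eqref{rouche} outside the discs, and from the minimum principle for $H_a(w)/(w\mp\zeta_j)$ inside them. Likewise $|\dot D_a/D_a|\lesssim1/|\im w|$. So $|\mathcal Lg_a|\lesssim T$ on the line $\re z=1/T$. For $u$ supported in $[0,T]$, Plancherel's theorem gives
\[
\|g_a*u\|_{L^2[0,T]}\le e\,\|e^{-t/T}(g_a*u)\|_{L^2[0,\infty)}\lesssim T\,\|u\|_{L^2[0,T]}.\qedhere
\]
\end{proof}

The next corollary determines the range of the information.

\begin{cor}\label{range}
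Let $\mu$ be non-constant and let $A$ consist of regular points. Then $\min_AN_T\to\infty$, and for each $a\in A$,
\[
I_T(a)\sim2\dot\nu(a)^2T^2N_T(a),\qquad I_T(a)/T^2\to\infty.
\]
If $\mu$ has an atom, then $I_T(a)\asymp T^3$ as $T\to\infty$. Otherwise $I_T(a)=o(T^3)$.
\end{cor}

\begin{proof}
The functions $N_T^*$ are continuous on $A$. They increase to infinity by Lemma \ref{lemF}(iii), and the divergence is uniform by Dini's theorem. The displayed statements follow from \eqref{IT}.

By \eqref{rec}, $|\lambda_mc_m|\asymp|f_m/m|$ for large $|m|$, where $(f_m)$ is the bounded sequence of Fourier coefficients of $p\mu$. Wiener's lemma \cite[Chapter I]{Katz} states that
\[
\frac1{2n}\sum_{|m|\le n}f_m^2\longrightarrow\frac1{\pi^2}\sum_{t\in[0,\pi)}|p(t)|^2\mu(\{t\})^2.
\]
Since $p$ has no zero, the limit is positive exactly when $\mu$ has an atom. In that case $N_T^*\gtrsim\sum_{T<|m|\le2T}f_m^2\gtrsim T$, and \eqref{Nstar} gives the reverse bound. Otherwise, summing over dyadic blocks shows that $T^2\sum_{|m|>\eta T}f_m^2/m^2=o(T)$ for each $\eta>0$. Hence $N_T^*\le2\eta T+o(T)$.
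\end{proof}

For a non-constant potential, \eqref{bounds} now shows that the operator norm of $\Gamma_a$ is negligible compared with its Hilbert-Schmidt norm. This is the reason for the Gaussian limit in the next theorem.

\begin{thm}\label{lan}
Let $\mu$ be non-constant, let $a$ be regular, and write $I_T=I_T(a)$. Under $\prob_a$, for any $\eta_T\to0$,
\begin{equation}\label{LAN}
\frac{\ell_T'(a)}{\sqrt{I_T}}\stackrel{d}{\longrightarrow}Z\sim\mathcal N(0,1),\qquad
\sup_{|b-a|\le\eta_T/T}\Big|\frac{\ell_T''(b)}{I_T}+1\Big|\stackrel{\prob}{\longrightarrow}0.
\end{equation}
In particular, the model is locally asymptotically normal at $a$. Let $\varphi\ge0$ be even, continuous and non-decreasing on $[0,\infty)$. Then all estimators $\check a_T$ based on $(V(t);\,t\le T)$ satisfy
\begin{equation}\label{minimax}
\lim_{x\to\infty}\liminf_{T\to\infty}\ \sup_{|b-a|\le x/\sqrt{I_T}}\E_b\,\varphi\big(\sqrt{I_T}\,(\check a_T-b)\big)\ge\E\,\varphi(Z).
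\end{equation}
\end{thm}

\begin{proof}
Choose $A$ with $a$ in its interior, and let $|b-a|\le1/T$ with $T$ large. The sequence $\partial_a(\lambda_mc_m)$ is bounded in $\ell^2(\Z)$, so $N_T^*(b)^{1/2}\le N_T^*(a)^{1/2}+O(1)$. By \eqref{bounds} and Corollary \ref{range}, $\|\partial_b^r\Gamma_b\|_{\HS}\lesssim T^r\sqrt{I_T}$ for $r\le2$.

Convolution operators commute. Hence $\Id+K_b=\exp(-\int_a^b\Gamma_s\,ds)$, which has bounded operator norm, and
\[
\begin{gathered}
\partial_bK_b=-\Gamma_b(\Id+K_b),\qquad
\partial_b^2K_b=(\Gamma_b^2-\dot\Gamma_b)(\Id+K_b),\\
\partial_b^3K_b=(3\Gamma_b\dot\Gamma_b-\Gamma_b^3-\ddot\Gamma_b)(\Id+K_b).
\end{gathered}
\]
Using $\|\Gamma_b\|_{\mathrm{op}}\lesssim T$ and $K_a=0$, we get
\begin{equation}\label{Kb}
\|\partial_b^rK_b\|_{\HS}\lesssim T^{r-1}\sqrt{I_T},\qquad r=0,1,2,3.
\end{equation}

The quadratic variation $\Xi_T=\int_0^T(g_a*dB)^2\,dt$ of the score has mean $I_T$ and variance
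\[
2\|\Gamma_a\Gamma_a^*\|_{\HS}^2\lesssim T^2I_T=o(I_T^2).
\]
Thus $\Xi_T/I_T\to1$ in probability. It\^o integrals whose quadratic variations tend to $1$ in probability are asymptotically standard normal \cite[Chapter 1]{Kut}. This proves the first claim.

By \eqref{LR} and \eqref{Kb}, $\E|\ell_T''(a)+\Xi_T|\lesssim T\sqrt{I_T}=o(I_T)$. Also,
\[
\E|\ell_T'''(b)|\le(1+\|K_b\|_{\HS})\|\partial_b^3K_b\|_{\HS}+3\|\partial_bK_b\|_{\HS}\|\partial_b^2K_b\|_{\HS}\lesssim TI_T.
\]
Integrating over $|b-a|\le\eta_T/T$ gives $\E\sup_b|\ell_T''(b)-\ell_T''(a)|\lesssim\eta_TI_T$. This proves the second claim.

Since $T/\sqrt{I_T}\to0$, Taylor's formula now gives, uniformly for bounded $u$,
\[
\ell_T\big(a+u/\sqrt{I_T}\big)-\ell_T(a)=u\,\frac{\ell_T'(a)}{\sqrt{I_T}}-\frac{u^2}2+o_{\prob}(1).
\]
This is local asymptotic normality, and \eqref{minimax} is H\'ajek's minimax inequality for such families (see \cite{Hajek} and \cite[Section II.12]{IH}).
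\end{proof}

\section{Examples}

This section evaluates the rate $\sqrt{I_T(a)}$ for four potentials. In each example $a$ is a fixed regular point and $q\ne0$. By Proposition \ref{regular}, any $a>0$ with $\sqrt a\notin\Z$ qualifies when $|q|$ is small.

\begin{exe} \emph{Cosine Process}

For $\mu=0$ we have $z\mathcal L\rho_a(z)=z^2/(z^2+a)$. Hence $g_a(t)=-\sin(\sqrt a\,t)/\sqrt a$ and $I_T(a)\sim T^2/(4a)$, in agreement with the known rate $T$.
\end{exe}

\begin{exe}\label{mathieu} \emph{Mathieu Process}

Let $\mu(dt)=q\cos(2t)\,dt$. Proposition \ref{regular}(ii) shows, for instance, that $a$ is regular when $|q|\le a<2/\pi^2$. Equation \eqref{rec} becomes
\[
(\lambda_m^2-a)c_m=\frac q2\,(c_{m-1}+c_{m+1}).
\]
The numbers $x_m=\sup_{l\ge m}|c_l|$ are positive, for otherwise the recursion would make every $c_l$ vanish. For large $m$ it gives $x_m\lesssim m^{-2}x_{m-1}$, so $x_m<x_{m-1}=|c_{m-1}|$. It follows that $c_{m+1}/c_{m-1}\to0$ and $c_m/c_{m-1}\sim q/(8m^2)$. The same argument applies as $m\to-\infty$. Thus
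\begin{equation}\label{decay}
\log|c_m|\sim-2|m|\log|m|.
\end{equation}

Put $m_T=\log T/(2\log\log T)$ and fix $\eta\in(0,1)$. Apart from finitely many indices, the terms of \eqref{NT} with $|m|\le(1-\eta)m_T$ tend uniformly to $1$. The terms with $|m|\ge(1+\eta)m_T$ have sum $o(1)$. So $N_T(a)\sim2m_T$, and
\[
I_T(a)\sim2\dot\nu(a)^2\,\frac{T^2\log T}{\log\log T}.
\]
\end{exe}

\begin{exe} \emph{Every Exponent between $1$ and $3/2$}

For $\beta>0$, let $\mu$ have density $2q\sum_{m\ge1}m^{-\beta}\cos(2mt)$. The coefficients form a convex null sequence, so this is the Fourier series of an integrable function \cite[Chapter I]{Katz}. We have $\hat\mu_m=q|m|^{-\beta}$ for $m\ne0$.

Suppose that $c_l=O(|l|^{-r})$ for some $r\ge2$. Splitting the sum in \eqref{rec} at $|l|=|m|/2$ gives $f_m=O(|m|^{-\beta}+|m|^{1-r})$. So $r$ may be replaced by $\min(\beta+2,r+1)$, and we reach $r=\beta+2$ in finitely many steps. The same splitting and dominated convergence then give $|m|^\beta f_m\to q\sum_lc_l=q$. Hence $|\lambda_mc_m|/2\sim|q|\,|m|^{-1-\beta}/4$. After rescaling, \eqref{NT} is a Riemann sum, and
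\[
I_T(a)\sim4\dot\nu(a)^2\Big(\frac{|q|}4\Big)^{\frac1{1+\beta}}\Big(\int_0^\infty\Lambda(x^{-1-\beta})\,dx\Big)\,T^{2+\frac1{1+\beta}}.
\]
The rate is $T^{1+1/(2+2\beta)}$. Its exponent takes every value in $(1,3/2)$.
\end{exe}

\begin{exe} \emph{Kronig-Penney Process}

Let $\mu=q\sum_{k\in\Z}\delta_{\pi/2+k\pi}$. By Corollary \ref{range} the rate is $T^{3/2}$, so the upper end of the range is reached.
\end{exe}

\section{Estimation}

In Section 5.1 we attain the bound \eqref{minimax}. In Section 5.2 we consider observations at a fixed step, which is the sampling scheme of \cite{SLM}.

\subsection{Maximum Likelihood Estimation}

The estimator of \cite{Stein,SLM} rests on a second-order recursion for the sampled Cosine process. By \eqref{shift}, every Hill process satisfies such a recursion at step $\pi$. With $X_k=V(k\pi)$ and $k\ge1$,
\begin{equation}\label{AR}
\begin{gathered}
X_{k+1}=2\kappa X_k-X_{k-1}+\varepsilon_k,\\
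\varepsilon_k=\int_0^\pi\rho_a(\pi-s)\,dB(k\pi+s)-\int_0^\pi\rho_a(s)\,dB((k-1)\pi+s).
\end{gathered}
\end{equation}
Note that the errors are $1$-dependent. Let $n=\lfloor T/\pi\rfloor$, $L=(\min_AN_T)^{1/12}$ and $T'=T/L^2$. Our estimator has three steps.

\begin{enumerate}
\item Let $\tilde a$ minimize $\sum_{k=1}^{n-1}(X_{k+1}-2\kappa(b)X_k+X_{k-1})^2$ over $b\in A$.
\item Let $\bar a$ maximize $\ell_{T'}(b)$ over $b\in A$ with $|b-\tilde a|\le L/T$.
\item Let $\hat a_T$ maximize $\ell_T(b)$ over $b\in A$ with $|b-\bar a|\le1/(LT)$.
\end{enumerate}

\begin{thm}\label{mle}
Let $\mu$ be non-constant, and let $a$ be an interior point of a compact interval $A$ of regular points. Under $\prob_a$, we have $\tilde a-a=O_{\prob}(1/T)$ and
\[
\sqrt{I_T(a)}\,(\hat a_T-a)\stackrel d\longrightarrow\mathcal N(0,1).
\]
Moreover, $\hat a_T$ attains equality in \eqref{minimax} whenever $\varphi$ is bounded.
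\end{thm}

\begin{proof}
The unconstrained least squares estimator of $2\kappa$ has error $\sum X_k\varepsilon_k/\sum X_k^2$. Let $X_k'$ be the part of the integral $X_k$ taken over $[0,(k-1)\pi]$. The variables $X_k'\varepsilon_k$ are centred, have variance $O(k)$, and are uncorrelated at lags greater than one. Also $\E|(X_k-X_k')\varepsilon_k|=O(1)$. So the numerator is $O_{\prob}(n)$.

By \eqref{floquet}, $\var(X_k)\sim\frac12k\pi\sum_mc_m^2$. Thus $\prob(X_k^2\le\eta n)\lesssim\sqrt\eta$ for $n/2\le k<n$. By Markov's inequality, with probability $1-O(\sqrt\eta)$, at least half of these indices have $X_k^2>\eta n$. Hence $n^2/\sum X_k^2=O_{\prob}(1)$. As $\dot\kappa\ne0$ on $A$, we conclude that $\tilde a-a=O_{\prob}(1/T)$.

Now suppose that a random closed interval $W$ satisfies, with probability tending to one,
\[
\{b:|b-a|\le x_T/\sqrt{I_T}\}\subset W\subset\{b:|b-a|\le\eta_T/T\},
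\]
where $x_T\to\infty$ and $\eta_T\to0$. By \eqref{LAN}, with probability tending to one, $\ell_T$ is strictly concave on $W$ and $\ell_T'$ changes sign there. The maximizer $b^*$ of $\ell_T$ on $W$ therefore satisfies
\begin{equation}\label{linear}
\sqrt{I_T}\,(b^*-a)=\ell_T'(a)/\sqrt{I_T}+o_{\prob}(1).
\end{equation}

We apply this twice. By Corollary \ref{range} and \eqref{Nstar}, we have $L\to\infty$, $T'\to\infty$ and $N_{T'}(a)\gtrsim L^{-4}N_T(a)\ge L^8$. So $\sqrt{I_{T'}}\gtrsim L^2T$. The window in step 2 has radius $L/T=1/(LT')$ and centre $a+O_{\prob}(1/T)$. It meets the condition at horizon $T'$, which gives $\bar a-a=O_{\prob}(1/(L^2T))$. Since $\sqrt{I_T}\gtrsim L^6T$, the window in step 3 meets the condition at horizon $T$. Thus \eqref{linear} holds for $\hat a_T$.

By Le Cam's third lemma, $\sqrt{I_T}(\hat a_T-b_T)$ is asymptotically standard normal under $\prob_{b_T}$ whenever $\sqrt{I_T}(b_T-a)$ is bounded. This proves the last two claims.
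\end{proof}

\subsection{Discrete Observations}

Suppose now that only $V(h),\dots,V(nh)$ are observed, with $h>0$ fixed and $T=nh$. The bound \eqref{minimax} still applies. Fix an interior point $a_0$ of $A$, put $\nu_0=\nu(a_0)$, and define the local minimax risk
\[
\mathcal E_n(h)=\inf_{\check a}\ \sup_{a\in U_n}\E_a|\check a-a|,\qquad U_n=\{a\in A:|\nu(a)-\nu_0|\le1/T\}.
\]
Here the estimators may depend on $a_0$. The interval $U_n$ has length of order $1/n$, so $\mathcal E_n(h)$ measures how much the sample can improve on that accuracy.

\begin{thm}\label{discrete}
Let $a_0$ be regular.

\noindent (i) For every potential, $\mathcal E_n(\pi)\asymp1/n$.

\noindent (ii) Let $\mu(dt)=q\cos(2t)\,dt$ with $q\ne0$. Suppose that, for some $\tau>0$ and integer $j$,
\begin{equation}\label{dioph}
|\sin(jh)|\gtrsim|j|^{-\tau}\quad(j\ne0),\qquad|\sin((\nu_0+j)h)|\gtrsim(1+|j|)^{-\tau}\quad(j\in\Z).
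\end{equation}
Then, as $n\to\infty$,
\[
\mathcal E_n(h)\asymp\frac1n\sqrt{\frac{\log\log n}{\log n}}.
\]
For $h=1$, condition \eqref{dioph} holds at almost every regular $a_0$.
\end{thm}

\begin{proof}
(i) The upper bound is trivial. For the lower bound, put $\varepsilon_0=X_1$, and let $C$ be the tridiagonal covariance matrix of $(\varepsilon_0,\dots,\varepsilon_{n-1})$. By \eqref{AR}, with $x_n=0$,
\[
x^\top Cx=\sum_{k=0}^{n-1}\int_0^\pi\big(x_k\rho_a(\pi-s)-x_{k+1}\rho_a(s)\big)^2\,ds.
\]
The functions $\rho_a(\pi-\cdot)$ and $\rho_a$ are linearly independent, since their values at $0$ and $\pi$ are $(\kappa,1)$ and $(1,\kappa)$. Hence $C$ and $C^{-1}$ have bounded operator norms. Also $\|\dot C\|_{\HS}\lesssim\sqrt n$.

Let $P$ be the triangular matrix that sends $(X_1,\dots,X_n)$ to $(\varepsilon_0,\dots,\varepsilon_{n-1})$. Then $\|\dot P\|_{\mathrm{op}}\lesssim1$. The non-zero entries of $P^{-1}$ have the form $\sin(j\pi\nu)/\sin(\pi\nu)$, so $\|P^{-1}\|_{\HS}\lesssim n$. The sample is centred Gaussian with covariance $P^{-1}CP^{-\top}$, and its Fisher information is
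\[
\frac12\Big\|C^{-1/2}\big(\dot C-\dot PP^{-1}C-C(\dot PP^{-1})^\top\big)C^{-1/2}\Big\|_{\HS}^2\lesssim n^2.
\]
The total variation distance between two laws is at most the integral of the square root of the information between their parameters. It is therefore at most $1/2$ for $a_0$ and $a_0+\eta/n$, when $\eta>0$ is small. Le Cam's two-point inequality gives $\mathcal E_n(\pi)\gtrsim1/n$.

(ii) The lower bound follows from \eqref{minimax} with $\varphi(x)=|x|$, and from Example \ref{mathieu}. For the upper bound we compare the phases of many harmonics at two distant times. A superscript $0$ denotes the value at $a_0$. Put
\[
t=\lfloor n/3\rfloor h,\qquad r=\lfloor\sqrt n\rfloor,\qquad M=\Big\lfloor\frac{\log n}{40\log\log n}\Big\rfloor.
\]
By \eqref{decay}, $|c_m^0|\ge n^{-1/8}$ for $M<m\le2M$ and large $n$. For these $m$ and $u\in\{t,2t\}$, define
\[
Y_m(u)=\frac2{rc_m^0}\sum_{j=0}^{r-1}e^{-i\lambda_m^0jh}\,V(u+jh),\qquad
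\Theta=\frac1{Mt}\sum_{m=M+1}^{2M}e^{-i\lambda_m^0t}\,Y_m(2t)\overline{Y_m(t)}.
\]
All bounds below are uniform in $a\in U_n$.

Let $W_l(u)=\int_0^ue^{-i\lambda_ls}\,dB(s)$ and $Z_l(u)=e^{i\lambda_lu}W_l(u)$. For $0\le x\le rh$, expansion \eqref{floquet} gives
\[
V(u+x)=\frac12\sum_{l\in\Z}c_l\Big(e^{i\lambda_l^0x}Z_l(u)+e^{-i\lambda_l^0x}\,\overline{Z_l(u)}\Big)+O_{L^2}(n^{1/4}).
\]
Indeed, the noise after time $u$ contributes $O_{L^2}(\sqrt x)$, and replacing $\lambda_lx$ by $\lambda_l^0x$ costs $O_{L^2}(x/\sqrt n)$.

Insert this into $c_m^0Y_m(u)$. The main term is $c_mZ_m(u)$. The other terms of the series involve geometric sums with ratios $e^{2i(l-m)h}$, $l\ne m$, or $e^{-2i(\nu_0+l+m)h}$. By \eqref{dioph}, their total $L^2$ norm is at most a constant times
\[
\frac{\sqrt n}r\sum_l|c_l|\,(1+|l|+m)^\tau\lesssim M^\tau.
\]
Here we used that the Mathieu coefficients decay faster than any power, uniformly on $A$, as one sees by iterating their recursion. Since $|c_m-c_m^0|\lesssim1/n$, we obtain $Y_m(u)=Z_m(u)+O_{L^2}(n^{3/8})$. Therefore
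\[
\Theta=e^{i(\nu-\nu_0)t}\,\frac1{Mt}\sum_{m=M+1}^{2M}W_m(2t)\overline{W_m(t)}+O_{L^1}(n^{-1/8}).
\]

Each summand has mean $t$. For $m,l\geq1$ we have $|\E\,W_m(u)W_l(v)|\le1$, and also $|\E\,W_m(u)\overline{W_l(v)}|\le1$ if $m\ne l$. By the formula for Gaussian fourth moments, the sum has variance at most $2Mt^2+2M^2$. Hence
\[
\E_a\big|\Theta-e^{i(\nu-\nu_0)t}\big|\lesssim M^{-1/2}.
\]
Let $\check a$ minimize $|\Theta-e^{i(\nu(b)-\nu_0)t}|$ over $b\in U_n$. On $U_n$ we have $|\nu(b)-\nu_0|\,t\le1/3$ and $|\dot\nu|\gtrsim1$. So $n|\check a-a|\lesssim|\Theta-e^{i(\nu-\nu_0)t}|$, which proves the upper bound.

For $h=1$, the first condition in \eqref{dioph} follows from Mahler's theorem \cite{Mahler} that $|\pi-j/k|>k^{-42}$ for all integers $j$ and $k\ge2$. The second holds with $\tau=2$ for almost every $\nu_0$, by the Borel-Cantelli lemma. Since $\dot\nu\ne0$, it holds for almost every $a_0$.
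\end{proof}

\section{Conclusions}

We have determined the best possible accuracy for the parameter of a Hill process at regular points, under Brownian noise and a known, even, non-constant potential. For a continuous record the optimal rate is $T\sqrt{N_T(a)}$, and the exact constant is attained. This rate always exceeds the rate $T$ of the Cosine process, is never above $T^{3/2}$, and realizes every exponent in between.

Least squares in the recursion of \cite{SLM} is rate-optimal for data taken at step $\pi$, but those data carry a vanishing fraction of the information in the path. For the Mathieu process at step $1$, the sample retains the full local minimax rate at almost every regular parameter. The estimator behind this last statement is local, and we have not constructed a global one.

Our results do not cover non-Gaussian noise or non-regular points. At the latter the behaviour can differ: if $S_a$ has a simple non-real zero at which $\dot S_a\ne0$, then $\mathcal Lg_a$ continues to a function with a pole in $\re z>0$, and $I_T(a)$ has no polynomial bound.

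\end{document}
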